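\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,paralist}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title{From the Source to the Relays: A Three-Halves Law for Version AoI in Erasure Line Networks with a Shared Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only the source of a multi-hop network is rate-constrained, a threshold policy at the source minimizes the Version Age of Information (VAoI). We ask where updates should be withheld when the transmissions of all nodes are counted. We consider Bernoulli version arrivals and a long line of $N$ independent erasure links with acknowledgments, whose success probabilities are bounded away from $0$ and $1$. The minimum VAoI requires $B_N=\Theta(\sqrt N)$ transmissions per slot. For every smaller budget, we determine the least possible increase in VAoI up to constant factors, over all causal scheduling policies. Saving $S$ transmissions per slot, with $N^{-1/2}\le S\le B_N/2$, costs $\Theta(S^{3/2}N^{-1/4})$ versions, and a threshold at one relay attains this order. For $1\le S\le B_N/2$, the best policy that withholds updates only at the source costs $\Theta(S)$, which is larger by a factor of order up to $N^{1/4}$. For identical links and $N^{-1/2}\ll S\ll N^{1/2}$, the asymptotically best position of a single threshold is one sixteenth of the way along the line, whatever the version and success probabilities.
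\end{abstract}

\section{Introduction}
Status updates often reach their destination through a chain of relays, as in satellite constellations and sensor meshes. Each hop consumes energy, so an operator who owns the whole chain must decide both how many updates to withhold and at which node to withhold them.

The Age of Information (AoI) \cite{kaul} measures how old the receiver's data are. The VAoI \cite{gossip} instead counts the source versions that the receiver is missing. Delfani and Pappas \cite{source} studied the VAoI on a line of erasure links whose source is rate-constrained and whose relays transmit for free. They showed that the source should transmit only when the next node lags by a threshold number of versions. They also noted that acknowledgments allow a relay to stay silent once its version has been delivered.

In such a network, a newer version that catches up with an older one replaces it. Far from the source, updates are therefore rare, and some of them advance the receiver by many versions while others advance it by few. A relay can see which is which, but the source cannot predict it. This suggests a question: \emph{if every transmission in the network is counted, does the threshold still belong at the source?}

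We show that for small savings on a long line it does not. Our contributions, all for success probabilities bounded away from $0$ and $1$, are the following:
\begin{inparaenum}[1)]
\item We give asymptotically exact expressions for the VAoI added and the transmissions saved by a threshold of size $o(\sqrt N)$ placed a constant fraction of the way along the line.
\item For large $N$, we find the least excess VAoI at every budget up to constant factors. The converse covers centralized and randomized causal policies.
\item We find the corresponding trade-off when only the first $K$ links are controlled, for savings between one transmission per slot and half of the total. The case $K=1$ is source control.
\item For identical links and intermediate savings, we prove that a single threshold is asymptotically best placed at link $N/16$, and we give its cost in closed form.
\end{inparaenum}

Sections \ref{sec:rel} and \ref{sec:model} cover earlier work and the model. Section \ref{sec:pol} treats greedy and threshold policies, and Section \ref{sec:opt} treats arbitrary policies. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:con} concludes. The longer proofs are in the appendices.

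\section{Related Works}\label{sec:rel}
The average age is additive over the hops of a line of preemptive memoryless servers \cite{yates}, and \cite{kaswan} extends the analysis to renewal updates. The work in \cite{source} proves additivity for the VAoI with a controlled source. Its sequel \cite{sequel} is the closest work to ours. It first optimizes the source under a source rate constraint, then minimizes the relay update rates subject to no further loss of VAoI, and computes these rates. Relays there never hold back a new version. Our results leave those optimality claims intact, since our constraint is different.

Resource constraints at relays have been studied for two hops. In \cite{gu}, the relay applies thresholds to its own age and to the age reduction that it can offer. Our relay rule is a version-based counterpart of the latter threshold. In \cite{ramani}, the rates of two servers are optimized under a joint power budget. Delay and transmission costs in longer networks are also traded in online aggregation \cite{pignolet,mari}, where policies are compared with an offline optimum.

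Without control, the version gaps in our network form a slotted analogue of the asymmetric simple inclusion process \cite{asip}. For that process with identical rates, \cite{occupation} shows that site $i$ is occupied with probability about $1/\sqrt{\pi i}$ and finds the law of its content. Lemma \ref{lem:greedy} is the counterpart of those results for unequal slotted links. Our converse adapts the empty-interval method \cite{benavraham,occupation}, whose exact equations we turn into inequalities that hold under any causal control. We also use the Karlin--McGregor determinant \cite{km} and Harris's inequality \cite{harris}. We know of no earlier characterization of the controlled trade-off on a long line.

\section{System Model}\label{sec:model}
\textit{Multi-hop Setup:} We use the model of \cite{source}, numbered so that there are $N$ links. Node $0$ is the source, node $N$ is the destination, and link $i$ joins node $i-1$ to node $i$. Node $i$ stores only its latest version $V_i(t)$. In each slot, $V_0$ increases by one with probability $p\in(0,1]$, and link $i$ has state $h_i(t)\sim\mathrm{Bernoulli}(\rho_i)$. All these variables are independent. Let $a_i(t)\in\{0,1\}$ indicate a transmission on link $i$. Then $V_i(t+1)=V_{i-1}(t)$ if $a_i(t)h_i(t)=1$, and $V_i(t+1)=V_i(t)$ otherwise. Acknowledgments are immediate, reliable and free.

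We assume throughout that $\delta\le\rho_i\le1-\delta$ for some $\delta>0$. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in the two-sided bound $\asymp$, depend only on $p$ and $\delta$. We write $\sim$ when a ratio tends to one.

\textit{Version Age of Information:} The VAoI of node $i$ is $\Delta_i=V_0-V_i$. The \emph{backlog} of link $i$ is $X_i=V_{i-1}-V_i\ge0$, so $\Delta_N=\sum_iX_i$. The case $p=1$ is the AoI.

\textit{Update Policies:} We consider three classes.
\begin{itemize}
\item \textbf{Greedy policy}: Every link uses $a_i(t)=\one\{X_i(t)>0\}$. Quantities under this policy carry a hat.
\item \textbf{Threshold policy $\pi(k,j)$}: Link $k$ uses $a_k(t)=\one\{X_k(t)\ge j\}$ for an integer $j\ge1$, and the other links are greedy. This needs only local acknowledgments. The threshold policy of \cite{source} is $\pi(1,j)$.
\item \textbf{Causal policy}: The actions in slot $t$ are arbitrary functions of all version arrivals and all link states in earlier slots, and of independent randomness.
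\end{itemize}
We let the network run greedily for $t<0$, so that it starts in the greedy steady state. All policies are driven by the same arrivals and link states. Since $\hat V_i(t+1)=\hat V_{i-h_i(t)}(t)$, induction gives
\begin{equation}\label{eq:Z}
Z_i(t):=\hat V_i(t)-V_i(t)\ge0 .
\end{equation}
Tracing the last success backwards on each link, as in \cite{source}, shows that $\hat\Delta_i$ is binomial with parameter $p$. Its number of trials is a sum of independent geometric variables with parameters $\rho_1,\dots,\rho_i$. Hence $\operatorname{Var}\hat\Delta_i\le Ci$, and the minimum average VAoI is $\Delta_{\min}=p\sum_{i=1}^N1/\rho_i$.

\textit{Shared Budget:} The \emph{excess VAoI} and the \emph{total update rate} of a policy are
\begin{equation}
D=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E\Delta_N(t)-\Delta_{\min},\qquad
R=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\sum_{i=1}^N\E a_i(t).
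\end{equation}
Let $\hat R_i=\PP(\hat X_i>0)$ and $B_N=\sum_{i\le N}\hat R_i$. The \emph{saving} of a policy is $S=B_N-R$. We study $D^*(B)$, the infimum of $D$ over causal policies with $R\le B$.

\section{Analysis of VAoI under Greedy and Threshold Policies}\label{sec:pol}
\subsection{Update rates of the greedy policy}
Let $T_i(v)=\min\{t:\hat V_i(t)\ge v\}$ be the time at which version $v$, or a newer one, reaches node $i$. Then
\begin{equation}\label{eq:T}
T_i(v)=1+\min\{t\ge T_{i-1}(v):h_i(t)=1\}.
\end{equation}
Versions with the same $T_i$ form a \emph{batch} at node $i$, and they remain merged at all later nodes.

Let $\PP^0$ be the law seen from a typical version, labeled $0$. Under $\PP^0$, the spacings $T_0(v+1)-T_0(v)$ are independent and geometric with parameter $p$. By the ergodic theorem, a quantity attached to each version accrues per slot at $p$ times its $\PP^0$-mean. For a node $k\ge1$ and an integer $j\ge2$, define
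\begin{gather*}
G^-=T_k(0)-T_k(1-j),\qquad G^+=T_k(1)-T_k(0),\qquad W=G^-+G^+,\\
\A_k(j)=\{G^->0,\ G^+>0\},\qquad H(j)=(j-1)(j+2-2p),\qquad s_k^2=\sum_{i\le k}\frac{1-\rho_i}{\rho_i^2}\asymp k .
\end{gather*}
Thus $\A_k(j)$ is the event that version $0$ ends a batch of fewer than $j$ versions at node $k$.

\begin{proposition}\label{prop:batch}
(a) For all $k\ge1$, $j\ge2$ and $n\in\{2,5\}$,
\begin{gather}
\PP^0(G^+>0)\le \frac{C}{s_k},\qquad \PP^0(G^->0)\le \frac{Cj}{s_k},\qquad \PP^0(\A_k(j))\le \frac{Cj^2}{s_k^3},\label{eq:prob}\\
\E^0\big[(W-2j/p)_+^n;\A_k(j)\big]\le Cj^2s_k^{n-3}.\label{eq:mom}
\end{gather}
(b) As $k\to\infty$, $\PP^0(G^+>0)\sim1/(\sqrt\pi\,p\,s_k)$. As $j/\sqrt k\to0$, every continuous $\Phi$ of at most linear growth satisfies
\begin{equation}\label{eq:limit}
\E^0\Big[\Phi\Big(\frac{G^-}{s_k},\frac{G^+}{s_k}\Big);\A_k(j)\Big]=\frac{H(j)}{p^3s_k^3}\Big(\int\Phi\,d\nu+o(1)\Big).
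\end{equation}
Here $\nu$ is a fixed measure on $(0,\infty)^2$ of mass $1/(4\sqrt\pi)$, and the second coordinate has integral $3\sqrt3/(8\pi)$. Both limits are uniform in the $\rho_i$.
\end{proposition}
\begin{proof}See Appendix \ref{app:batch}.\end{proof}

\begin{lemma}\label{lem:greedy}
We have $\hat R_i\sim1/(\sqrt\pi\rho_is_i)$ and $B_N\asymp\sqrt N$. For identical links, $B_N\sim2\sqrt{N/(\pi(1-\rho))}$. For every real $j>0$,
\begin{equation}\label{eq:q}
q_i(j):=\PP(0<\hat X_i<j)\le Cj^2i^{-3/2}.
\end{equation}
\end{lemma}
\begin{proof}
A positive backlog is delivered as one batch with probability $\rho_i$. Counting batches gives $\rho_i\hat R_i=p\,\PP^0(T_i(0)<T_i(1))$, and $\rho_iq_i(j)=p\,\PP^0(\A_i(\lceil j\rceil))$ for $j>1$. Also $q_i(j)=0$ for $j\le1$, and $\hat R_1\ge p$. Now apply Proposition \ref{prop:batch}.
\end{proof}

\subsection{VAoI of the threshold policy}
Let $R_i$ denote the update rate of link $i$ under $\pi(k,j)$.

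\begin{proposition}\label{prop:thr}
(a) Under $\pi(k,j)$, we have $D\le j-1$, $R_i\le\hat R_i$ for all $i$, and $R_i\le p/(\rho_ij)$ for $i\ge k$. The value of $D$ is the same for all $N\ge k$.

(b) Fix $\kappa_0>0$. As $j/\sqrt N\to0$, uniformly over $j\ge2$ and $\kappa_0N\le k\le N$,
\begin{equation}\label{eq:thr}
D\sim\frac{\sqrt3}{8\pi}\,\frac{j(j-1)(2j+2-3p)}{p^2s_k^2},\qquad
S\sim\frac{(j-1)(j+2-2p)}{4\sqrt\pi\,p^2}\sum_{i=k}^N\frac1{\rho_is_i^3}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:thr}.\end{proof}

\emph{Remark:} Deep in the line, a fraction of order $j^2/N$ of the batches have fewer than $j$ versions. Withholding them saves that fraction of order $\sqrt N$ transmissions per slot. It adds fewer than $j$ versions, during a similar fraction of the time. So $S$ grows as $j^2$ and $D$ as $j^3$, which is the origin of the exponent $3/2$.

\begin{lemma}\label{lem:ach}
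There are $c_0>0$ and $N_0$, depending only on $p$ and $\delta$, with the following property. If $N\ge N_0$ and $0<S\le c_0\sqrt N$, then a random choice at time $0$ between the greedy policy and some $\pi(\lceil N/16\rceil,j)$ saves at least $S$ and has
\[
D\le C\big(SN^{-1/2}+S^{3/2}N^{-1/4}\big).
\]
\end{lemma}
\begin{proof}
By \eqref{eq:thr}, there are $\varepsilon,c_1>0$ such that, for $2\le j\le\varepsilon\sqrt N$, this threshold policy saves at least $c_1j^2/\sqrt N$ and has $D\le Cj^3/N$. Take $j=\max\{2,\lceil(S\sqrt N/c_1)^{1/2}\rceil\}$, which lies in this range for suitable $c_0$ and $N_0$. Choose the threshold policy with probability $S\sqrt N/(c_1j^2)\le1$. The mixture saves at least $S$ and has $D\le CSj/\sqrt N$.
\end{proof}

\section{Analysis of VAoI under Arbitrary Causal Policies}\label{sec:opt}
\subsection{The optimal trade-off}
A centralized scheduler could delay updates anywhere in order to make them merge. The next result limits what this can achieve. In it, $r_i$ is the update rate of link $i$, and $d_i$ is the average backlog that the link holds without transmitting. Both are time averages along a subsequence specified in the proof.

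\begin{proposition}\label{prop:conv}
For every causal policy with $D<\infty$, there are $r_i,d_i\ge0$ with $\sum_ir_i\le R$ and $\sum_id_i\le D$ such that, for all $i$ and all real $j>0$,
\begin{equation}\label{eq:link}
\hat R_i-r_i\le q_i(j)+\frac Cj\sum_{l=1}^i\frac{d_l}{\sqrt{i-l+1}} .
\end{equation}
Consequently, for every $K\le N$,
\begin{equation}\label{eq:sum}
\sum_{i=1}^K(\hat R_i-r_i)\le C\min\big\{K^{1/2}D,\ K^{1/6}D^{2/3}\big\}.
\end{equation}
\end{proposition}
\begin{proof}See Appendix \ref{app:conv}.\end{proof}

\begin{theorem}\label{thm:main}
For $N\ge N_0$ and $0<B\le B_N$, with $S=B_N-B$,
\begin{equation}\label{eq:main}
D^*(B)\asymp\frac SB\big(1+N^{1/4}\sqrt S\big)\asymp
\begin{cases}
SN^{-1/2},& S\le N^{-1/2},\\
S^{3/2}N^{-1/4},& N^{-1/2}\le S\le B_N/2,\\
N/B,& B\le B_N/2 .
\end{cases}
\end{equation}
This order is attained by the relay threshold of Lemma \ref{lem:ach} if $S\le c_0\sqrt N$, and by a source threshold otherwise.
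\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

In particular, $B_N$ is exactly the least budget that permits the minimum VAoI. Any saving $S=o(N^{1/6})$ can be obtained with an excess that tends to zero.

\subsection{Position of the control}
We say that a causal policy has \emph{depth} $K$ if links $K+1,\dots,N$ are greedy. The first $K$ links may still use the past of the entire network.

\begin{theorem}\label{thm:depth}
Let $1\le K\le N$. Every policy of depth $K$ satisfies
\begin{equation}\label{eq:depth}
S\le C\big(D+K^{1/6}D^{2/3}\big).
\end{equation}
For $1\le S\le B_N/2$, the infimum of $D$ over policies of depth $K$ that save at least $S$ is $\asymp\min\{S,\ S^{3/2}K^{-1/4}\}$.
\end{theorem}
\begin{proof}See Appendix \ref{app:depth}.\end{proof}

\emph{Remark:} In this range, source control ($K=1$) costs order $S$. This exceeds the optimum by a factor of order $(\sqrt N/S)^{1/2}$. When $1\le S=o(\sqrt N)$, an order-optimal policy must have depth proportional to $N$.

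For a single threshold, the best proportion can be found exactly. For $0<\kappa<1$, let
\begin{equation}\label{eq:Gamma}
\Gamma(\kappa)=\frac{\sqrt{3/2}}{\pi^{1/4}}\cdot\frac{p(1-\rho)^{5/4}}{\rho}\cdot\frac1{\kappa^{1/4}(1-\sqrt\kappa)^{3/2}} .
\end{equation}

\begin{theorem}\label{thm:pos}
Let $\rho_i=\rho$ for all $i$, and let $N\to\infty$. Consider any sequence of policies $\pi(k,j)$ whose savings satisfy $S\sqrt N\to\infty$ and $S/\sqrt N\to0$. Then
\begin{equation}\label{eq:pos}
\liminf_{N\to\infty}\frac{D}{S^{3/2}N^{-1/4}}\ \ge\ \Gamma(1/16)=\frac{8\sqrt2}{3\pi^{1/4}}\cdot\frac{p(1-\rho)^{5/4}}{\rho}.
\end{equation}
The ratio converges to this value if and only if $k/N\to1/16$ and $j=o(\sqrt N)$. More generally, it converges to $\Gamma(\kappa)$ if $k/N\to\kappa\in(0,1)$ and $j=o(\sqrt N)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:pos}.\end{proof}

\section{Numerical Results}\label{sec:num}
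The values below come from the limiting formulas, not from simulation. For $p=0.3$ and $\rho=0.7$, the minimum VAoI requires about $2.06\sqrt N$ transmissions per slot. In the regime of Theorem \ref{thm:pos}, a threshold at link $N/16$ saves $S$ of them for about $0.27\,S^{3/2}N^{-1/4}$ additional versions.

Table \ref{tab:pos} shows the penalty for other positions, which does not depend on $p$ or $\rho$. A later threshold finds a wider spread of batch sizes to choose from, but it leaves fewer links on which to save.

\begin{table}[h]
\centering
\caption{Limiting excess VAoI relative to the best position, at equal saving.}\label{tab:pos}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
Position $\kappa$ & $0.001$ & $0.01$ & $1/16$ & $1/4$ & $1/2$ & $3/4$\\\hline
$\Gamma(\kappa)/\Gamma(1/16)$ & $1.92$ & $1.20$ & $1$ & $1.30$ & $2.44$ & $7.12$\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
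We determined, up to constant factors, the VAoI that a long erasure line must give up to meet a shared transmission budget. Intermediate savings obey a three-halves law, which a threshold at one relay attains and which source control cannot attain when $1\le S=o(\sqrt N)$. The exact constant and the position $N/16$ are established only among single-threshold policies on identical links. The exact constant over all causal policies remains open.

\appendices

\section{}\label{app:batch}
\begin{proof}[Proof of Proposition \ref{prop:batch}]
Write $s=s_k$. Let $f$ be the probability mass function of a sum of independent geometric variables with parameters $\rho_1,\dots,\rho_k$, and let $\mu$ be its mean.

\emph{Step 1: A determinant.} Let $r\in\{2,3\}$ versions reach node $i-1$ at times $x_1<\dots<x_r$. By \eqref{eq:T}, they reach node $i$ at times $y_1<\dots<y_r$ with probability
\[
\one\{x_1<y_1\le x_2<\dots\le x_r<y_r\}\prod_{m}\rho_i(1-\rho_i)^{y_m-x_m-1}.
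\]
The indicator equals $\det[\one\{x_m<y_l\}]_{m,l}$, so this probability is a determinant of geometric mass functions. The Cauchy--Binet formula now gives the Karlin--McGregor formula: versions generated at times $x$ reach node $k$ at distinct times $y$ with probability $\det[f(y_l-x_m)]_{m,l}$.

Put $\V(x)=\prod_{m<l}(x_l-x_m)$ and $\nabla f(y)=f(y-1)-f(y)$. Replace the rows by successive divided differences in $x$, which extracts the factor $\V(x)$. The first divided difference is $\E\nabla f(y-U)$, with $U$ uniform on the integers of $[x_1,x_2)$. With $U'$ uniform on the integers of $[x_2,x_3)$, the second is
\[
\frac{1}{x_3-x_1}\,\E\sum_{u=U}^{U'-1}\nabla^2f(y-u),
\]
whose weights sum to $1/2$. Hence there are independent integer variables $U_m\in[x_1,x_r]$ such that
\begin{equation}\label{eq:det}
\det[f(y_l-x_m)]=\frac{\V(x)}{(r-1)!}\,\E\det[\nabla^{m-1}f(y_l-U_m)].
\end{equation}

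\emph{Step 2: Local limit estimates.} Let $\psi$ be the characteristic function of the standardized sum, and let $z=(y-\mu)/s$. Fourier inversion gives
\[
s^{m+1}\nabla^mf(y)=\frac1{2\pi}\int_{-\pi s}^{\pi s}e^{-\mathrm i\xi z}\big[s(e^{\mathrm i\xi/s}-1)\big]^m\psi(\xi)\,d\xi .
\]
On this interval, each of the $k$ centered factors of $\psi$ has modulus at most $e^{-c\xi^2/s^2}$. Its first derivative is $O(|\xi|/s^2)$, and each higher derivative is $O(s^{-2})$. Thus $|\psi^{(n)}(\xi)|\le C_ne^{-c\xi^2}$ for every $n$. Also $\psi(\xi)\to e^{-\xi^2/2}$ as $k\to\infty$, uniformly in the $\rho_i$. We apply integration by parts, whose boundary terms cancel by periodicity, and dominated convergence. For $m\le2$, these give
\begin{equation}\label{eq:llt}
|s^{m+1}\nabla^mf(y)|\le C_n(1+|z|)^{-n},\qquad
\sup_y\big|s^{m+1}\nabla^mf(y)-\mathrm{He}_m(z)\varphi(z)\big|\to0 .
\end{equation}
Here $\varphi$ is the standard normal density, and $\mathrm{He}_0,\mathrm{He}_1,\mathrm{He}_2$ are $1$, $z$ and $z^2-1$.

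\emph{Step 3: Fixed generation times.} Let $w=x_r-x_1$, and let $\A$ be the event that the $r$ versions are unmerged at node $k$. Expand the determinant on the right of \eqref{eq:det}. In each term, $y_r-y_1-w\le s(|z_1|+|z_r|)$, where $z_l$ is the standardized argument of the factor containing $y_l$. Summing the first bound of \eqref{eq:llt} over $y$ gives $\PP(\A\mid x)\le C\V(x)/s$ for $r=2$. For $r=3$ and $1\le n\le5$, it gives
\begin{equation}\label{eq:cond}
\PP(\A\mid x)\le C\V(x)s^{-3},\qquad \E[(W-w)_+^n;\A\mid x]\le C\V(x)s^{n-3}.
\end{equation}

Now let $w/s\to0$. We have $\det[\mathrm{He}_{m-1}(z_l)]=\V(z)$, and \eqref{eq:llt} lets us pass from sums to integrals by dominated convergence. For $r=2$, this yields
\[
\PP(\A\mid x)\sim\frac{\V(x)}s\int_{z_1<z_2}(z_2-z_1)\varphi(z_1)\varphi(z_2)\,dz=\frac{\V(x)}{\sqrt\pi\,s}.
\]
For $r=3$, it yields \eqref{eq:limit} conditionally on $x$, with $\V(x)$ in place of $H(j)/p^3$. The measure $\nu$ is the image of $\frac12\V(z)\prod_l\varphi(z_l)\,dz$ on $\{z_1<z_2<z_3\}$ under $z\mapsto(z_2-z_1,z_3-z_2)$.

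Take polar coordinates $(u,\vartheta)$ in the plane orthogonal to $(1,1,1)$. The two gaps become $\sqrt2u\sin(\pi/3-\vartheta)$ and $\sqrt2u\sin\vartheta$, with $0<\vartheta<\pi/3$, and
\[
d\nu=\frac{1}{4\sqrt2\,\pi}\,u^4e^{-u^2/2}\sin3\vartheta\,du\,d\vartheta .
\]
The radial integrals of $u^4e^{-u^2/2}$ and $u^5e^{-u^2/2}$ are $3\sqrt{\pi/2}$ and $8$. The angular integrals of $\sin3\vartheta$ and $\sin\vartheta\sin3\vartheta$ are $2/3$ and $3\sqrt3/16$. These give the two stated values.

\emph{Step 4: Averaging over $x$.} For $r=2$, $\E^0\V(x)$ equals $1/p$ for $G^+$ and $(j-1)/p$ for $G^-$. The claims about two versions follow, by dominated convergence in the case of the limit.

For $r=3$, we have $\V(x)=\alpha\beta(\alpha+\beta)$. Here $\alpha$ is a sum of $j-1$ geometric variables with parameter $p$, and $\beta$ is one more, independent of $\alpha$. Therefore
\[
\E^0\V(x)=\E\alpha^2\,\E\beta+\E\alpha\,\E\beta^2=H(j)/p^3\asymp j^2 .
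\]
The Cauchy--Schwarz inequality gives $\E^0[\V(x)w]\le\E[\beta w^3]\le Cj^3$. The Chernoff bound $\PP(w>2j/p+u)\le e^{-c(j+u)}$, for $u\ge0$, gives $\E^0[\V(x)(w-2j/p)_+^n]\le C$. Together with \eqref{eq:cond}, these prove \eqref{eq:prob} and \eqref{eq:mom}. Finally, for fixed $\varepsilon>0$, \eqref{eq:cond} shows that the event $\{w>\varepsilon s\}$ contributes at most $C_{\varepsilon,\Phi}\,j^3/s^4=o(j^2/s^3)$ to \eqref{eq:limit}. This proves (b).
\end{proof}

\section{}\label{app:thr}
\begin{proof}[Proof of Proposition \ref{prop:thr}]
(a) The nodes before $k$ behave as under the greedy policy. Suppose that a greedy batch of size $\ell$ reaches node $k$. If $Z_k+\ell\ge j$, the threshold policy delivers in the same slot and $Z_k$ becomes $0$. We then call the batch \emph{accepted}. Otherwise it is \emph{rejected}, and $Z_k$ grows by $\ell$. Thus $Z_k\le j-1$. Batches of size at least $j$ occur at a positive rate and are always accepted. After the first of them, $Z_k$ agrees with a stationary process, which we use below.

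For $i\ge k$, we have $V_i(t)=V_k(t-\tau)$ and $\hat V_i(t)=\hat V_k(t-\tau)$ with the same delay $\tau$, determined by links $k+1,\dots,i$. Hence $D=\E Z_k\le j-1$, whatever $N$ is. Moreover, a greedy batch at node $i$ is a union of consecutive batches at node $k$. It produces a delivery under $\pi(k,j)$ exactly when one of these is accepted, and that delivery advances $V_i$ by at least $j$. The delivery rate is $\rho_iR_i$, so (a) follows.

(b) Write $\A=\A_k(j)$. Let $\ell$ be the size of the batch at node $k$ that contains version $0$. Let $F$ be the event that the preceding batch has size below $j$. We first show that, for all $k\ge1$ and $j\ge2$,
\begin{equation}\label{eq:harris}
\E^0[Y;\A\cap F]\le\frac{Cj}{s_k}\,\E^0[Y;\A],\qquad Y\in\{1,G^+\}.
\end{equation}
Fix $\ell<j$, put $u=-\ell$ and $u'=u+1-j$, and measure time from $T_0(u)$. Version $0$ ends a batch of size $\ell$ when $T_k(u)<T_k(u+1)=T_k(0)<T_k(1)$. In that case $F=\{T_k(u')<T_k(u)\}$.

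The trajectory of a version $v$ reads $h_i(t)$ only for $T_{i-1}(v)\le t<T_i(v)$. Unmerged trajectories therefore read disjoint variables, and their probabilities multiply. So we may replace the trajectories of $u'$ and $u$ by walks $P'$ and $P$ with independent geometric steps, independent of each other and of the trajectories of all $v>u$. The two non-merging events become
\[
E_1=\{P'_i\le P_{i-1}\text{ for }1\le i\le k\},\qquad E_2=\{P_i\le T_{i-1}(u+1)\text{ for }1\le i\le k\}.
\]
The event $E_1$ is increasing in the steps of $P$, and $E_2$ is decreasing. Harris's inequality \cite{harris} states that an increasing and a decreasing event of independent real variables are negatively correlated. Apply it given $P'$ and the trajectories of $v>u$. The latter determine $Y$ and the remaining conditions on the batch. Integrating produces the factor $\PP(E_1)=\PP^0(G^->0)\le Cj/s_k$. Summing over $\ell$ proves \eqref{eq:harris}.

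\emph{Excess VAoI.} The value of $Z_k$ just after a batch persists for $G^+$ slots. This value is $0$ if $\ell\ge j$. It equals $\ell$ on $\A\setminus F$, and it is always below $j$. Hence
\[
\big|D-p\,\E^0[\ell G^+;\A]\big|\le pj\,\E^0[G^+;\A\cap F].
\]
Let $M(l)=\E^0[G^+;\A_k(l)]$, with $M(1)=0$. By \eqref{eq:limit}, $M(l)\sim3\sqrt3H(l)/(8\pi p^3s_k^2)$ uniformly for $2\le l\le j$. By \eqref{eq:harris}, the error above is $o(j^3/s_k^2)$. Summation by parts gives $\E^0[\ell G^+;\A]=(j-1)M(j)-\sum_{l=1}^{j-1}M(l)$. Substituting the asymptotic value of $M$ causes a further error $o(j^3/s_k^2)$. The formula for $D$ now follows from
\[
(j-1)H(j)-\sum_{l=1}^{j-1}H(l)=\sum_{l=1}^{j-1}2l(l+1-p)=\tfrac13j(j-1)(2j+2-3p).
\]

\emph{Saving.} Let $i\ge k$. A greedy batch at node $i$ that produces no delivery has size below $j$, because $Z_k<j$. Conversely, suppose that a batch at node $i$ of size below $j$ does produce a delivery. Then $Z_k>0$ just before its first constituent reached node $k$. So this constituent and its predecessor at node $k$ both have size below $j$. Counting batches, we obtain
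\[
p\,\PP^0(\A_i(j))-p\,\PP^0(\A\cap F)\le\rho_i(\hat R_i-R_i)\le p\,\PP^0(\A_i(j)).
\]
Since $k\ge\kappa_0N$, \eqref{eq:harris} and \eqref{eq:limit} show that the subtracted term has relative size $O(j/\sqrt N)$. Apply \eqref{eq:limit} with $\Phi=1$ and sum over $i\ge k$.
\end{proof}

\section{}\label{app:conv}
\begin{proof}[Proof of Proposition \ref{prop:conv}]
\emph{Step 1: Excess VAoI is idle backlog.} Since $D<\infty$, there is a sequence of horizons $n\to\infty$ along which $\E\Delta_N(n)$ is bounded. Write $\langle Y\rangle$ for the limit of $\frac1n\sum_{t=0}^{n-1}\E Y(t)$ along it, passing to a further subsequence whenever needed. Define
\[
r_i=\langle a_i\rangle,\qquad d_i=\langle(1-a_i)X_i\rangle .
\]
Then $\sum_ir_i\le R$. By causality, $\E[V_i(t+1)-V_i(t)]=\rho_i\E[a_i(t)X_i(t)]$. Along our sequence $\E[V_i(n)-V_i(0)]/n\to p$, so $\langle a_iX_i\rangle=p/\rho_i=\E\hat X_i$. It follows that
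\begin{equation}\label{eq:idle}
\langle Z_i\rangle=\sum_{l\le i}d_l\le\langle Z_N\rangle\le D .
\end{equation}

\emph{Step 2: An inequality for intervals.} Write $z\wedge j=\min\{z,j\}$. For $0\le x\le y\le N$, put
\[
e(x,y)=\E\big[(\hat V_x-\hat V_y)\wedge j\big]-\big\langle(V_x-V_y)\wedge j\big\rangle .
\]
Then $e(x,x)=0$, and $e(0,y)\le0$ by \eqref{eq:Z}. For $1\le x<y$, with the right-hand sides evaluated at time $t$,
\[
V_x(t+1)=V_{x-h_x}-h_x(1-a_x)X_x,\qquad V_y(t+1)\le V_{y-h_y}.
\]
Under the greedy policy, both are equalities and the idle term vanishes. The map $z\mapsto z\wedge j$ is nondecreasing and $1$-Lipschitz. The states $h_x(t),h_y(t)$ are independent of the versions and actions at time $t$. Averaging over time therefore gives
\begin{equation}\label{eq:sub}
e(x,y)\le\E\,e(x-h_x,\,y-h_y)+\rho_xd_x .
\end{equation}

Let $(x_t,y_t)$ be two independent walks, each of which steps from $l$ to $l-1$ with probability $\rho_l$ and otherwise stays. Start them at $(i-1,i)$. Stop at the first time $\tau$ at which $x_t=0$ or $x_t=y_t$. Iterating \eqref{eq:sub} yields
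\begin{equation}\label{eq:iter}
e(i-1,i)\le\E\sum_{t<\tau}\rho_{x_t}d_{x_t}.
\end{equation}

\emph{Step 3: Survival of the walks.} The process $M_t=\sum_{x_t<l\le y_t}1/\rho_l$, stopped at $\tau$, is a nonnegative martingale. Its initial value and its increments are bounded by $1/\delta$. Before $\tau$, its increments have conditional variance at least $\delta$. Let $\tau'$ be the first time that $M_t\ge\sqrt n$. Optional stopping gives
\[
\PP(\tau'\le\tau)\le M_0/\sqrt n,\qquad \delta\,\E[\tau\wedge\tau']\le\E M_{\tau\wedge\tau'}^2\le(\sqrt n+1/\delta)M_0 .
\]
By Markov's inequality, $\PP(\tau\ge n)\le C/\sqrt n$ for $n\ge1$. The walk $x_t$ can visit $l<i$ before $\tau$ only if $\tau\ge i-l$. Once there, it stays for a mean time of at most $1/\rho_l$. Hence \eqref{eq:iter} gives
\[
e(i-1,i)\le C\sum_{l<i}\frac{d_l}{\sqrt{i-l}}.
\]

\emph{Step 4: Update rates.} We have $ja_i\ge X_i\wedge j-(1-a_i)X_i$ and $\E[\hat X_i\wedge j]\ge j(\hat R_i-q_i(j))$. Therefore
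\[
jr_i\ge j\big(\hat R_i-q_i(j)\big)-e(i-1,i)-d_i ,
\]
which proves \eqref{eq:link}.

Taking $j=1$ and summing over $i\le K$ gives the first bound in \eqref{eq:sum}, which also covers $D=0$. If $D>0$, take $j=(Di)^{1/3}$ on link $i$. By \eqref{eq:q} and $i^{-1/3}\le(i-l+1)^{-1/3}$,
\[
\sum_{i\le K}(\hat R_i-r_i)\le CD^{2/3}\sum_{i\le K}i^{-5/6}+CD^{-1/3}\sum_{l\le K}d_l\sum_{i=l}^K(i-l+1)^{-5/6}\le CK^{1/6}D^{2/3}.\qedhere
\]
\end{proof}

\section{}\label{app:main}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The two forms in \eqref{eq:main} are equivalent because $B_N\asymp\sqrt N$. The case $S=0$ is attained by the greedy policy.

\emph{Upper bound.} If $0<S\le c_0\sqrt N$, use Lemma \ref{lem:ach} and $B\le C\sqrt N$. Otherwise use $\pi(1,j)$ with $j=\lceil\Delta_{\min}/B\rceil$. Proposition \ref{prop:thr}(a) gives $R\le\Delta_{\min}/j\le B$ and
\[
D\le\Delta_{\min}/B\le CN/B\le CS^{3/2}N^{1/4}/B .
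\]

\emph{Lower bound.} Take a policy with $R\le B$ and $D<\infty$. Let $\varepsilon>0$ be a small constant, fixed below. By \eqref{eq:sum} with $K=N$,
\[
D\ge c\max\{SN^{-1/2},\,S^{3/2}N^{-1/4}\}.
\]
This suffices when $B\ge\varepsilon\sqrt N$.

Suppose that $B<\varepsilon\sqrt N$. Some link $i$ has $r_i\le B/N$. Put $m=\lfloor N/(2B)\rfloor$, and let $I(t)$ indicate that this link is silent in slots $t-m,\dots,t-1$. Then $\langle I\rangle\ge1-mr_i\ge1/2$. When $I(t)=1$, we have $V_i(t)=V_i(t-m)\le\hat V_i(t-m)$, and so
\[
Z_i(t)\ge Y(t):=\hat V_i(t)-\hat V_i(t-m)=V_0(t)-V_0(t-m)-\hat\Delta_i(t)+\hat\Delta_i(t-m).
\]
The variable $Y(t)$ has mean $pm$ and standard deviation at most $C(\sqrt m+\sqrt N)$. By \eqref{eq:idle},
\[
D\ge\langle IY\rangle\ge pm/2-C(\sqrt m+\sqrt N).
\]
Since $m\ge\sqrt N/(2\varepsilon)-1$, a small enough $\varepsilon$ gives $D\ge pm/4\ge cN/B$. This suffices because $S\le C\sqrt N$.
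\end{proof}

\section{}\label{app:depth}
\begin{proof}[Proof of Theorem \ref{thm:depth}]
We use the notation of Appendix \ref{app:conv}. By \eqref{eq:sum}, we may assume $0<D<\infty$, and the first $K$ links save at most $CK^{1/6}D^{2/3}$. It remains to bound the saving on the greedy links.

\emph{Step 1: Reduction to intervals that start at $K$.} Take $j=1$ in the definition of $e$. For $i>K$, we have $d_i=0$ and $\hat R_i-r_i=e(i-1,i)$. Iterate \eqref{eq:sub} until the walks meet or $x_t=K$. This gives
\[
e(i-1,i)\le\sum_{y>K}Q_i(y)\,e(K,y)_+ ,
\]
where $Q_i(y)$ is the probability of stopping at $(K,y)$.

We claim that $\sum_iQ_i(y)\le\delta^{-4}$. Consider walks that step from $l$ to $l+1$ with probability $\rho_l$ and otherwise stay, with $\rho_l=\delta$ for $l>N$. The probability of a downward path from $l$ to $l'$ is $\rho_l/\rho_{l'}\le1/\delta$ times that of its time reversal under this rule. Start two independent upward walks at $(K,y)$. Then $\sum_iQ_i(y)$ is at most $\delta^{-2}$ times the mean number of steps at which they are adjacent before they meet. Adjacent walks meet at the next step with probability at least $\delta^2$, which proves the claim.

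Let $L_m=\hat V_K-\hat V_{K+m}$. If $V_K=V_{K+m}$, then $L_m\le Z_K$ by \eqref{eq:Z}. So for any $\theta>0$,
\[
e(K,K+m)\le\PP(0<L_m<\theta m)+\big\langle\one\{Z_K\ge\theta m\}\big\rangle .
\]
Summing over $m$ and using \eqref{eq:idle}, we obtain
\begin{equation}\label{eq:down}
\sum_{i>K}(\hat R_i-r_i)\le C\sum_{m=1}^{N-K}\PP(0<L_m<\theta m)+\frac{CD}{\theta}.
\end{equation}

\emph{Step 2: Long intervals with few versions.} Let $\theta\le p/8$, and suppose that $0<L_m(t)<\theta m$. Put $v=\hat V_K(t)$, and let $J\ge2$ be the power of two with $J/2\le L_m(t)<J$. By time $t$, version $v+1-J$ has reached node $K+m$ and version $v$ has not. Hence
\[
T_K(v+1-J)<T_K(v)\le t<T_K(v+1),\qquad m\le t-T_K(v+1-J).
\]
Seen from $v$, the event $\A_K(J)$ therefore holds, and its variable $W$ satisfies $J/(2\theta)<m<W$. For given $v$ and $J$, there are at most $W$ possible values of $t$ and at most $W$ of $m$. Thus
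\[
\sum_m\PP(0<L_m<\theta m)\le p\sum_{J=2,4,8,\dots}\E^0\big[W^2;\ \A_K(J),\ W>J/(2\theta)\big].
\]
On the last event $W>4J/p$, so $W\le2(W-2J/p)$. Also $W^2\le(2\theta/J)^3W^5$. By \eqref{eq:mom}, the term for $J$ is at most $C\min\{J^2/s_K,\ \theta^3s_K^2/J\}$. Splitting the sum at $J=\theta s_K$ bounds it by $C\theta^2\sqrt K$.

Choose $\theta=\min\{p/8,\,(D/\sqrt K)^{1/3}\}$. The right-hand side of \eqref{eq:down} is then at most $C(D+K^{1/6}D^{2/3})$. This proves \eqref{eq:depth}, and hence $D\ge c\min\{S,S^{3/2}K^{-1/4}\}$ whenever $S\ge0$.

\emph{Step 3: Attainability.} Let $1\le S\le B_N/2$, and let $M\le N$ be the least integer with $B_M\ge2S$. Then $M\le CS^2$. Use $\pi(1,j)$ with $j=\lceil pM/(\delta S)\rceil$. By Proposition \ref{prop:thr}(a), the first $M$ links have total rate at most $S$, and no link exceeds its greedy rate. The saving is therefore at least $S$, while $D\le pM/(\delta S)\le CS$.

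If $K<N_0$ or $S>c_0\sqrt K$, then $S\le CS^{3/2}K^{-1/4}$, and we are done. Otherwise, apply Lemma \ref{lem:ach} to the first $K$ links. By Proposition \ref{prop:thr}(a), the later links neither reduce the saving nor change $D$. This gives $D\le CS^{3/2}K^{-1/4}$, and we use the better of the two policies.
\end{proof}

\section{}\label{app:pos}
\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $\Lambda=D/(S^{3/2}N^{-1/4})$. It suffices to consider subsequences on which $k/N\to\kappa\in[0,1]$ and $j/\sqrt N$ converges in $[0,\infty]$.

\emph{Case 1: $\kappa=0$.} The policy has depth $k$, so \eqref{eq:depth} gives
\[
\Lambda\ge c\min\{(\sqrt N/S)^{1/2},\,(N/k)^{1/4}\}\to\infty .
\]

\emph{Case 2: $\kappa>0$ and $j\ge\varepsilon\sqrt N$ for some $\varepsilon>0$.} Here constants may depend on $\kappa$. Take a small $\gamma\le\varepsilon/2$, and put $J=\lfloor\gamma\sqrt N\rfloor\le j/2$ and $J'=\lceil\gamma J\rceil$. Consider a batch at node $k$ of size $\ell<J$. If it is rejected, then $Z_k\ge\ell$ until the next batch. If it is accepted, then $Z_k\ge j-\ell\ge\ell$ has held since the previous batch. Each interval between batches is counted at most twice in this way.

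Define $G^-$ and the event $F$ of Appendix \ref{app:thr} with $J$ in place of $j$. On $\A_k(J)\setminus F$, the variable $G^-$ is the time since the previous batch. Keeping only batches with $\ell\ge J'$, we obtain
\[
2D\ge pJ'\Big(\E^0[G^-\wedge G^+;\A_k(J)]-\E^0[G^+;\A_k(J)\cap F]-\E^0[G^+;\A_k(J')]\Big).
\]
For small $\gamma$ and large $N$, \eqref{eq:limit} bounds the first expectation below by $cJ^2/N$. By \eqref{eq:harris} and \eqref{eq:limit}, the other two are at most $C\gamma J^2/N$. Fixing $\gamma$ small enough shows that $D/\sqrt N$ is bounded away from zero. Since $S=o(\sqrt N)$, we get $\Lambda\to\infty$.

\emph{Case 3: $\kappa>0$ and $j=o(\sqrt N)$.} Now \eqref{eq:thr} applies, and $S\sqrt N\to\infty$ forces $j\to\infty$. With $\sigma^2=(1-\rho)/\rho^2$,
\[
D\sim\frac{\sqrt3\,j^3}{4\pi p^2\sigma^2\kappa N},\qquad
S=\frac{j^2\,(1-\sqrt\kappa+o(1))}{2\sqrt\pi\,p^2\rho\,\sigma^3\sqrt{\kappa N}} .
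\]
Hence $\Lambda\to\Gamma(\kappa)$ if $\kappa<1$, and $\Lambda\to\infty$ if $\kappa=1$.

Finally, put $u=\sqrt\kappa$. The function $u^{1/2}(1-u)^{3/2}$ has its unique maximum on $[0,1]$ at $u=1/4$, where it equals $3\sqrt3/16$. So $\Gamma$ has its unique minimum at $\kappa=1/16$, with the value in \eqref{eq:pos}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{IEEE INFOCOM}, 2012.
\bibitem{gossip} R. D. Yates, ``The age of gossip in networks,'' in \emph{IEEE ISIT}, 2021.
\bibitem{source} E. Delfani and N. Pappas, ``From timestamps to versions: Version AoI in single- and multi-hop networks,'' arXiv:2507.23433, 2025.
\bibitem{yates} R. D. Yates, ``Age of information in a network of preemptive servers,'' arXiv:1803.07993, 2018.
\bibitem{kaswan} P. Kaswan and S. Ulukus, ``Timely tracking of a remote dynamic source via multi-hop renewal updates,'' arXiv:2304.01989, 2023.
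\bibitem{sequel} E. Delfani and N. Pappas, ``Version-aware communication in multi-hop IoT networks with feedback,'' arXiv:2607.04996, 2026.
\bibitem{gu} Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, ``Optimizing information freshness in two-hop status update systems under a resource constraint,'' arXiv:2007.02531, 2020.
\bibitem{ramani} V. Ramani, I. Seskar, and R. D. Yates, ``Timely and energy-efficient multi-step update processing,'' arXiv:2411.19854, 2024.
\bibitem{pignolet} Y. A. Pignolet, S. Schmid, and R. Wattenhofer, ``Tight bounds for delay-sensitive aggregation,'' \emph{Discrete Math. Theor. Comput. Sci.}, vol. 12, no. 1, 2010.
\bibitem{mari} M. Mari, M. Paw{\l}owski, R. Ren, and P. Sankowski, ``Online multi-level aggregation with delays and stochastic arrivals,'' in \emph{ISAAC}, 2024.
\bibitem{asip} S. Reuveni, I. Eliazar, and U. Yechiali, ``Asymmetric inclusion process,'' \emph{Phys. Rev. E}, vol. 84, 2011.
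\bibitem{occupation} S. Reuveni, O. Hirschberg, I. Eliazar, and U. Yechiali, ``Occupation probabilities and fluctuations in the asymmetric simple inclusion process,'' arXiv:1309.2894, 2013.
\bibitem{benavraham} D. ben-Avraham, M. A. Burschka, and C. R. Doering, ``Statics and dynamics of a diffusion-limited reaction: Anomalous kinetics, nonequilibrium self-ordering, and a dynamic transition,'' \emph{J. Stat. Phys.}, vol. 60, 1990.
\bibitem{km} S. Karlin and J. McGregor, ``Coincidence probabilities,'' \emph{Pacific J. Math.}, vol. 9, 1959.
\bibitem{harris} T. E. Harris, ``A lower bound for the critical probability in a certain percolation process,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 56, 1960.
\end{thebibliography}
\end{document}
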